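# A Parallel Repetition Theorem for Replicable Hypothesis Testers

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable if two runs with a common seed and independent data agree with probability at least $1-\rho$. We determine the cost of replicating many hypothesis tests at once. Each test has its own source of samples on a finite domain. The algorithm may allocate samples adaptively and choose its answers jointly.

Let $\bar n(\eta)$ be the expected number of samples needed to solve one instance of a testing problem with disagreement and error probabilities at most $\eta\le 1/10$. We prove that any algorithm for $K$ instances that uses at most $cK\bar n(\eta)$ samples fails badly on some input: with probability at least $1-e^{-c\eta K}$, more than $c\eta K$ of its answers are wrong or do not replicate. Here $c>0$ is universal. We also prove that, for $\rho$ below a universal constant, replicating all $K$ answers takes $\Theta(K\bar n(\rho/K))$ samples in expectation. Thus running the tests separately and taking a union bound is optimal for every testing problem.

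The second result extends to all statistical tasks with finite domains and finite output sets, up to a constant factor in $\rho$, a factor $O(\log^2(K/\rho))$ in the sample size, and an additive $O(K)$. Our reductions concern sample complexity and need not be computationally efficient.

## 1 Introduction

A scientific study seldom ends in one verdict. It reports a list of findings, and a second laboratory hopes to recover the same list. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] formalized this goal by requiring an algorithm to return the same output on independent data sets when its random seed is fixed.

Aamand, Aliakbarpour, Chen, Narayanan and Silwal [AAC+25] developed a structural theory of a *single* replicable test. They gave a canonical form, a chaining method for lower bounds, and general testers with both fixed and data-dependent sample sizes. We ask how the cost of one test determines the cost of many.

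**Definition 1.1 (Tasks and tests).** A *task* $T$ consists of a finite domain $\mathcal X$, a finite output set $\mathcal Y$, a nonempty family $\mathcal D$ of distributions on $\mathcal X$, and a nonempty set $\mathsf{Val}(D)\subseteq\mathcal Y$ of valid outputs for each $D\in\mathcal D$. A *test* is a task with $\mathcal Y=\{0,1\}$.

In a hypothesis testing problem, only $1$ is valid under the null, only $0$ is valid under the alternative, and both are valid elsewhere. Letting $\mathcal D$ contain all distributions gives the usual notion of replicability. A smaller family gives the weak replicability of [AAC+25].

**Definition 1.2 (Replicable sample complexity).** An algorithm receives a random seed, draws samples one at a time, and halts with probability one. It *$\rho$-solves* $T$ if, for every $D\in\mathcal D$:

- two runs with the same seed and independent samples disagree with probability at most $\rho$;
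- the output is invalid with probability at most $\rho$.

We write $\bar n(T,\rho)$ for the infimum, over such algorithms, of the supremum over $D$ of the expected number of samples.

In the product $T_1\times\dots\times T_K$, the input is a tuple $(D_1,\dots,D_K)$. At each step the algorithm chooses which source to sample. It finally outputs a vector, which is valid if all its coordinates are valid. We count the total number of samples.

The obvious strategy is a Bonferroni correction: solve each task separately with parameter $\rho/K$. With fixed sample sizes, this can be very wasteful. For $K$ coins with constant gap and constant $\rho$, it costs $\Theta(K^3)$ samples, whereas rounding the estimates jointly costs $\tilde O(K^2)$ [KVYZ23, HIK+24]. Testing the coins separately with sequential stopping also costs $\tilde O(K^2)$ [HIK+24]. One might therefore hope to gain more by combining joint rounding with adaptive sampling, or by exploiting the structure of a richer testing problem. We show that no testing problem allows such a gain.

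### 1.1 Our Contributions

Consider two runs of an algorithm for a product task, with a common seed and outputs $Y,Y'$. Let $\tau$ be the number of samples in the first run, and let
$$B=\#\{i:\ Y_i\ne Y'_i\ \text{ or }\ Y_i\notin\mathsf{Val}_i(D_i)\}$$
be the number of bad answers. Unless stated otherwise, all constants are universal.

**Contribution 1: Parallel Repetition for Every Test.**

**Theorem 1.3 (Parallel repetition).** There is $c>0$ with the following property. Let $T$ be a test and $\eta\in(0,1/10]$, with $0<\bar n(T,\eta)<\infty$. For every algorithm for $T^K$ there is an input on which
$$\Pr\big[\tau\le cK\,\bar n(T,\eta)\ \text{ and }\ B\le c\eta K\big]\le e^{-c\eta K}.$$

The order of the exponent is optimal. Run a nearly optimal tester independently on each source. Then $B=0$ with probability at least $(1-2\eta)^K$. Conditioned on this event, Markov's inequality gives $\tau\le5K\bar n(T,\eta)$ with probability at least $1/2$.

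Theorem 1.3 follows from an inequality that allows the tests to differ. For $\lambda\ge1$, define the *risk* of a single test by
$$R_\lambda(T)=\inf_{\text{algorithms}}\ \sup_{D\in\mathcal D}\left(\frac{\mathbb E\tau}{\lambda}+\Pr[Y\neq Y']+\Pr[Y\notin\mathsf{Val}(D)]\right).$$

**Theorem 1.4 (Risk is additive).** There is $c_0>0$ such that, for all tests $T_1,\dots,T_K$ and all $\lambda\ge1$,
$$\exp\Big(-\sum_iR_\lambda(T_i)\Big)\ \le\ \sup_{\text{algorithms}}\ \inf_{D_1,\dots,D_K}\mathbb E\,e^{-\tau/\lambda-B}\ \le\ \exp\Big(-c_0\sum_iR_\lambda(T_i)\Big).$$

**Contribution 2: The Union Bound Is Optimal.** When the total risk is small, Theorem 1.4 determines the sample complexity of any product of tests.

**Theorem 1.5 (Direct sum for tests).** There is $\rho_0>0$ such that, for all tests $T_1,\dots,T_K$ and $0<\rho\le\rho_0$,
$$\bar n(T_1\times\dots\times T_K,\rho)=\Theta\Big(\inf_{\rho_1+\dots+\rho_K\le\rho}\ \sum_i\bar n(T_i,\rho_i)\Big).$$
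For identical tests, $\bar n(T^K,\rho)=\Theta(K\,\bar n(T,\rho/K))$.

For a small constant $\rho$, truncation converts expected sample sizes into worst-case sample sizes. The worst-case budget for $K$ tests is therefore $\Theta(K\bar n(T,1/K))$. So the in-expectation complexity studied in [HIK+24, AAC+25] is the cost per finding in a large study, even for an experimenter with a hard budget.

**Contribution 3: General Statistical Tasks.** The direct sum extends to estimation, selection and learning, with no dependence on the size of the domain or the output set.

**Theorem 1.6 (Direct sum for all tasks).** Let $T_1,\dots,T_K$ be tasks and $0<\rho\le1/480$. Suppose their product can be $\rho$-solved with at most $N>0$ expected samples. Then there are $\rho_1,\dots,\rho_K$ with $\sum_i\rho_i=O(\rho)$ and
$$\sum_i\bar n(T_i,\rho_i)=O\big(N\log^2(K/\rho)+K\big).$$
If the tasks are identical, the $\rho_i$ may be taken equal.

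Section 7 derives the following bounds, which hold for fully adaptive algorithms.

| Problem | Expected samples for all $K$ answers |
|---|---|
| Coin tests with gaps $\varepsilon_1,\dots,\varepsilon_K$ | $\Theta\big((\sum_i1/\varepsilon_i)^2/\rho\big)$ |
| Uniformity tests on $[k]$, small constant distance | $\tilde\Theta\big(K^{3/2}\sqrt{k/\rho}+K^2/\rho\big)$ |

We do not know whether exponential decay holds for unbounded output sets, or whether the logarithms in Theorem 1.6 are needed.

**Related Work.** Bun et al. [BGH+23] asked for the optimal cost of composing replicable algorithms. Banihashem et al. [BBE+26] showed that problems with replicable sample complexities $n_i$ can be solved together from a common sample of size $\tilde O(\sum_in_i/\rho^2)$. Their linear dependence is nearly tight for particular hard problems. They also prove a lower bound when the problems themselves are posed adaptively, which is a different model from ours.

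Hopkins et al. [HIK+24, HLYY25] proved nearly tight lower bounds for many coins when all sources are sampled equally. Deb and Banerjee [DB26] show that replication costs add across arms in regret minimization. These results concern specific problems. Ours compare each product with the complexity of its own factors.

The closest analogues are in query complexity: the direct product theorems of Drucker [Dru12] and of Ben-David and Blais [BB25], and the strong direct sum theorem of Blais and Brody [BB19]. Discounting success exponentially by cost appears in [BB25]. Conditioning on success and embedding one instance follows Raz [Raz98] and Holenstein [Hol07]. Our rounding algorithms use the random threshold of [ILPS22], the doubling schedule of [HIK+24], and averaging over coins and sample orders as in [AAC+25].

## 2 Technical Overview

### 2.1 The Obstacle

In query complexity, a transcript is judged against a fixed correct answer, and under a product prior the instances remain independent given the transcript. Replicability instead compares two runs. The answer they should agree on for source $i$ may depend on every other source. Disagreements can also be strongly correlated: under joint rounding, one small fluctuation can change many answers. An algorithm that is $\rho$-replicable on the whole vector need not be anywhere near $\rho/K$-replicable on any coordinate.

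### 2.2 Leakage

We first extract a weaker object. Feed real samples to source $i$ and simulate the other sources with private coins. The output of this procedure may be very random, but most of its variance comes from the coins. We call the part contributed by the real samples its *leakage*.

The embedding lemma of Section 5 shows that leakage and sample cost divide among the sources. This remains true when the original algorithm succeeds with exponentially small probability.

### 2.3 Rounding without a Square Root

Suppose a procedure has leakage $\kappa$ and uses $t$ samples in expectation. Averaging over its coins and applying a random threshold gives disagreement $O(\sqrt\kappa)$. We need $O(\kappa)$, still with $O(t)$ expected samples. Independent repetitions do not suffice for this, because the procedure may have rare, very long runs.

We average over all orderings of a batch of $M$ samples. We show that this estimates the acceptance probability to within $O(\sqrt{\kappa t/M})$, apart from the observable fraction of orderings on which the procedure has not finished. We then double $M$ until the estimate is clearly on one side of the shared threshold.

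## 3 Preliminaries

### 3.1 Procedures

A *procedure* is a finite rooted tree with two kinds of internal nodes. At a *sample node* $u$, it draws $x\sim D$ and moves to the child $ux$. At a *coin node*, it chooses a child from a fixed distribution that does not depend on $D$. Each leaf carries a Euclidean vector $Z$ with $\|Z\|\le1$. For a test, $Z\in\{0,1\}$ is the output.

Let $F_D(u)$ be the expected label when the procedure starts at $u$, and let $F$ be its value at the root. Along the random path, $F_D$ is a martingale. Let $\tau$ be the number of sample nodes visited, and let $\Delta_1,\dots,\Delta_\tau$ be the martingale increments at those nodes. Define
$$t(D)=\mathbb E\tau,\qquad \kappa(D)=\mathbb E\sum_{j\le\tau}\|\Delta_j\|^2 .$$
We call $\kappa$ the *leakage*. For a test, let $\mathrm{err}(D)$ be the probability of an invalid output. A finite mixture of procedures is a procedure, and $t,\kappa,\mathrm{err}$ are linear under mixing.

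A test is *trivial* if some output is valid for every $D$. If a nontrivial test is solved with error at most $\delta$, then each output is returned without sampling with probability at most $\delta$. Hence
$$\mathbb E\tau\ge1-2\delta. \tag{1}$$

### 3.2 Standard Tools

**Truncation.** Suppose an algorithm $\rho$-solves a task with at most $n$ expected samples. Stop it after $\lceil n/\rho\rceil$ samples and return a default output. By Markov's inequality, the error is then at most $2\rho$ and the disagreement at most $3\rho$. The truncated algorithm is a mixture of finitely many finite trees.

**Change of measure.** We use the Gibbs variational inequality
$$\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{g}. \tag{2}$$
For $h\in[0,1]$ we have $e^{-h}\le1-h/2$ and $e^h\le1+2h$. Taking $g=-h$ and $g=h$ gives
$$\mathbb E_Ph\le2\,\mathbb E_Qh+2\,\mathrm{KL}(Q\|P),\qquad \mathbb E_Qh\le2\,\mathbb E_Ph+\mathrm{KL}(Q\|P). \tag{3}$$

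**Lemma 3.1 (Minimax).** Let $\mathcal H$ be a convex, uniformly bounded set of functions on $\mathcal D$. Suppose that for every $\xi>0$, the set $\mathcal D$ has a finite partition such that every $h\in\mathcal H$ varies by at most $\xi$ on each part. Then
$$\inf_h\sup_Dh(D)=\sup_\pi\inf_h\mathbb E_{D\sim\pi}h(D),$$
where $\pi$ ranges over finitely supported priors.

*Proof.* Choose one point from each part. The restrictions of $\mathcal H$ to these points form a convex set in finite dimension, where the identity follows by separating hyperplanes. Restricting changes the left side by at most $\xi$. Let $\xi\to0$. ∎

The hypothesis holds for $t$, $\kappa$ and error probabilities of procedures that read at most $m$ samples. Indeed, moving $D$ by $\xi$ in total variation moves the law of the path and every $F_D(u)$ by $O(m\xi)$. It therefore moves $t$, $\kappa$ and the output law by $O(m^2\xi)$. The simplex is compact, and $\mathsf{Val}(D)$ takes finitely many values.

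## 4 From Low Leakage to Replicability

### 4.1 A Shuffling Lemma

Run a procedure on an i.i.d. stream $X_1,X_2,\ldots\sim D$. Let $M\ge2$ be even, and let $H$ be the histogram of $X_1,\dots,X_M$. Define
$$V=\mathbb E[Z\mid H],\qquad U=\mathbb E[Z\mathbf 1_{\tau\le M}\mid H],$$
$$g=\Pr[\tau>M\mid H],\qquad w=\mathbb E[\min(1,2\tau/M)\mid H].$$
Given $H$, the order of the first $M$ samples is uniform. Thus $U,g,w$ can be computed from a batch of $M$ samples without knowing $D$. The vector $V$ may depend on $D$, but $\|V-U\|\le g\le w$. Also $\mathbb Ew\le2t/M$.

**Lemma 4.1 (Shuffling).** For every $D$ and $b>0$,
$$\mathbb E\|V-F\|\le2\sqrt{\kappa t/M},\qquad \mathbb E\big[\|V-F\|\,\mathbf 1_{\|V-F\|\ge bw}\big]\le2\kappa/b .$$

*Proof.* We first show that every vector-valued function $\phi$ of $H$ satisfies
$$\mathbb E\langle V-F,\phi\rangle=\mathbb E\langle Z-F,\phi\rangle\le\sqrt{2\kappa\,\mathbb E[w\|\phi\|^2]}. \tag{4}$$

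Draw the outcomes of all coin nodes in advance, independently of the stream. Write $Z-F$ as the sum of the martingale increments. An increment at a coin node has mean zero given the whole stream and the earlier coins, so it is orthogonal to $\phi$.

Put $\Delta_j=0$ for $j>\tau$, and let $\delta_j=\mathbb E[\phi\mid X_{\le j}]-\mathbb E[\phi\mid X_{<j}]$. The event $\{\tau\ge j\}$ and the $j$th sample node are determined by the coins and $X_{<j}$. Given these, $\Delta_j$ is a mean-zero function of $X_j$. Hence $\mathbb E\langle\Delta_j,\phi\rangle=\mathbb E\langle\Delta_j,\delta_j\rangle$. By Cauchy–Schwarz,
$$\mathbb E\langle Z-F,\phi\rangle\le\sqrt\kappa\,\Big(\sum_{j\le M}\mathbb E[\mathbf 1_{\tau\ge j}\|\delta_j\|^2]\Big)^{1/2}.$$

For $j\le M/2$, condition on the coins and $X_{<j}$. Then $\phi$ is symmetric in more than $M/2$ i.i.d. variables. Its centered projections onto the individual variables are orthogonal and have equal norms, as in Hoeffding's decomposition [Hoe48]. One of them is $\delta_j$. By Bessel's inequality, the conditional mean of $\|\delta_j\|^2$ is at most $2/M$ times that of $\|\phi\|^2$. These terms therefore sum to at most
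$$\mathbb E\Big[\tfrac2M\min(\tau,M/2)\,\|\phi\|^2\Big]=\mathbb E[w\|\phi\|^2].$$

For $j>M/2$, bound $\mathbf 1_{\tau\ge j}$ by $\mathbf 1_{\tau>M/2}$, which is determined by the coins and $X_{\le M/2}$. By orthogonality of martingale differences, these terms sum to at most $\mathbb E[\mathbf 1_{\tau>M/2}\|\phi\|^2]\le\mathbb E[w\|\phi\|^2]$. This proves (4).

For the first claim, take $\phi$ to be the unit vector along $V-F$, or zero if $V=F$. For the second, multiply this vector by $\mathbf 1_{\|V-F\|\ge bw}$. If $a$ is the expectation in question, (4) gives $a\le\sqrt{2\kappa a/b}$. ∎

### 4.2 Rounding for Tests

**Lemma 4.2.** There is $C_1\ge5$ with the following property. Let $\lambda\ge1$ and $v>0$. Suppose a procedure for a test $T$ satisfies, for every $D\in\mathcal D$,
$$t\le\lambda v,\qquad4\kappa t\le\lambda v^2,\qquad\mathrm{err}\le1/5 .$$
Then $R_\lambda(T)\le C_1v$. The same conclusion holds if $t/\lambda+\kappa+\mathrm{err}\le v$ for every $D\in\mathcal D$.

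*Proof.* We always have $R_\lambda\le1$, and a trivial test has risk zero. So assume that $v\le1/5$ and $T$ is nontrivial. The second hypothesis then implies the first by the AM–GM inequality. By (1), $\lambda v\ge3/5$, and so $\lambda\ge3$.

The seed is a threshold $\theta$, uniform in $[1/3,2/3]$. For each $M=2,4,8,\ldots$ up to $\lambda$, set $s=\lambda/M$ and $u=vs^{5/6}$, and do the following.

1. Draw three fresh batches of size $M$, and compute $U_a,g_a$ for $a=1,2,3$.
2. If $U_a>\theta+u$ for all $a$, output $1$.
3. If $U_a+g_a<\theta-u$ for all $a$, output $0$.

If no level decides, output $0$. For the analysis, imagine that all batches are drawn in advance.

Let $Y^*=\mathbf 1_{F>\theta}$. This bit depends only on $D$ and the seed. It is valid because $\mathrm{err}\le1/5$. It therefore suffices to show that the output equals $Y^*$ except with probability $O(v)$, and that the expected sample size is $O(\lambda v)$.

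We have $U_a\le V_a\le U_a+g_a$. Lemma 4.1 gives $\mathbb E|V_a-F|\le\sigma$, where $\sigma=v\sqrt s\le u$.

*Wrong decisions.* A level decides against $Y^*$ only if $|V_a-F|>u+|\theta-F|$ for all three batches. By independence and Markov's inequality, this has probability at most
$$3\int_{\mathbb R}\frac{\sigma^3}{(u+|x|)^3}\,dx=\frac{3\sigma^3}{u^2}=3vs^{-1/6}.$$
The values of $s$ form a geometric sequence and are at least $1$, so these probabilities sum to $O(v)$.

*Undecided levels.* If a level does not decide, then $|\theta-F|\le u+\sum_a(|V_a-F|+g_a)$. This has probability at most
$$6\big(u+3\sigma+3\Pr[\tau>M]\big)\le24u+18\Pr[\tau>M].$$
At the last level $M>\lambda/2$, so the bound is $O(v)$.

*Sample size.* The first level costs $6\le10\lambda v$ samples. The level after $M$ costs $6M$, and is run only if level $M$ is undecided. Finally,
$$\sum_MMu=\lambda v\sum s^{-1/6}=O(\lambda v),\qquad\sum_MM\Pr[\tau>M]\le2t\le2\lambda v .$$
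The expected total is $O(\lambda v)$. ∎

**Corollary 4.3.** For every test and $0<\eta'\le\eta\le1/10$, we have $\bar n(T,\eta')=O\big((\eta/\eta')\,\bar n(T,\eta)\big)$.

*Proof.* Assume $T$ is nontrivial. Truncate an algorithm that $\eta$-solves $T$ with at most $n$ expected samples, and treat its seed as a coin node at the root. The leakage is half the disagreement probability, so $\kappa\le3\eta/2$. Also $t\le n$ and $\mathrm{err}\le1/5$.

Apply Lemma 4.2 with $v=\eta'/(2C_1)$ and $\lambda=6\eta n/v^2$. We get $R_\lambda(T)<\eta'$, so $\bar n(T,\eta')\le\lambda\eta'=O(n\eta/\eta')$. ∎

### 4.3 Rounding for Large Output Sets

Suppose now that a leaf with output $y$ is labeled by the basis vector $e_y$, so that $F$ is the output distribution. Let $\theta$ be uniform in $[1/2,3/4]$. Define $Y^*$ to be the unique $y$ with $F_y>\theta$, or $\perp$ if there is none. Unlike Lemma 4.2, the next algorithm needs no advance bound on $t$ or $\kappa$.

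**Lemma 4.4.** For each even $M_0\ge2$ and integer $L\ge1$, there is an algorithm with seed $\theta$ that satisfies the following for every $D$. It uses at most $M_0+64L^2t$ expected samples, and its output differs from $Y^*$ with probability at most
$$16\kappa+\frac{32Lt}{2^{L-1}M_0}.$$

*Proof.* For $M=M_0,2M_0,\dots,2^{L-1}M_0$, compute $U$ and $w$ from a fresh batch, and let $\hat y$ maximize $U_y$. Output $\hat y$ if $U_{\hat y}>\theta+2Lw$. Output $\perp$ if $U_{\hat y}<\theta-2Lw$. If no level decides, output $\perp$.

A level is undecided with probability at most $16L\,\mathbb Ew\le32Lt/M$. This gives the sample bound and the second error term.

Every coordinate satisfies $U_y\le V_y\le U_y+w$. If a level wrongly outputs $\hat y$, then $F_{\hat y}\le\theta<V_{\hat y}-Lw$. If it wrongly outputs $\perp$, then $V_y+Lw<\theta<F_y$ for the $y$ maximizing $F_y$. In both cases $\|V-F\|\ge Lw$. Given the batch, the offending thresholds lie in two intervals, each of length at most $\|V-F\|$.

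By Lemma 4.1, each level therefore decides wrongly with probability at most $8\cdot2\kappa/L$. Sum over the $L$ levels. ∎

## 5 Parallel Repetition

### 5.1 The Embedding Lemma

**Lemma 5.1.** Let $\lambda\ge1$, and let $\pi_1,\dots,\pi_K$ be finitely supported priors for tests $T_1,\dots,T_K$. Fix a deterministic algorithm of finite depth for their product. Let $\omega=\mathbb E\,e^{-\tau/\lambda-B}$ when the $D_i\sim\pi_i$ are independent. Then there are procedures for $T_1,\dots,T_K$, each reading at most $m=\lceil\lambda\rceil$ samples, with
$$\sum_i\mathbb E_{D_i\sim\pi_i}\big[t_i/\lambda+\kappa_i+\mathrm{err}_i\big]\le128\ln(1/\omega).$$

*Proof.* Let $D=(D_1,\dots,D_K)$, and let $\ell$ be the leaf reached by the first run. Let $P$ be the law of $(D,Y',\ell)$, and define the tilted law $Q=P\cdot e^{-\tau/\lambda-B}/\omega$. Then
$$\mathrm{KL}(Q\|P)+\mathbb E_Q[\tau/\lambda+B]=\ln(1/\omega). \tag{5}$$
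Write $\tau_i$ for the number of samples from source $i$, and $B_i$ for the indicator that answer $i$ is bad.

**The procedures.** Start with the algorithm's tree. In procedure $i$, nodes that query source $i$ remain sample nodes. Every other internal node $u$ becomes a coin node with transition probabilities $Q(x\mid u)$, chosen arbitrarily if $Q(u)=0$. Label each leaf by $Z=Y_i\mathbf 1_{\tau_i\le m}$.

The procedure may stop just before its $(m+1)$st sample, since all labels below that point are zero. This changes neither its output nor its leakage, so we analyze the full tree. Let $\nu_i$ be the law of $(D_i,\ell)$ when procedure $i$ runs on $D_i\sim\pi_i$.

**Dividing the budget.** Let $Q_i$ be the marginal of $Q$ on $(D_i,\ell)$. Define
$$a_i=\mathrm{KL}(Q_i\|\nu_i),\qquad b_i=\mathbb E_Q\sum_u\mathrm{KL}\big(Q(\cdot\mid u,D,Y')\,\|\,D_i\big),\qquad c_i=\mathbb E_Q[\tau_i/\lambda+B_i].$$
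The sum in $b_i$ runs over the visited nodes that query source $i$. Under $P$, the sample at such a node has law $D_i$ even given $(D,Y')$. The chain rule therefore gives $\sum_ib_i\le\mathrm{KL}(Q\|P)$.

To bound $\sum_ia_i$, consider the steps $(u,x)$ on the path to $\ell$ that query source $i$. Let $p_i$ be the product of $D_i(x)$ over these steps, and let $q_i$ be the product of $Q(x\mid u)$. On the support of $Q$,
$$P(D,\ell)=\prod_i\pi_i(D_i)p_i,\qquad Q(\ell)=\prod_iq_i,\qquad\nu_i(D_i,\ell)=\pi_i(D_i)\,p_i\,\frac{Q(\ell)}{q_i}.$$
It follows that
$$\prod_i\frac{Q_i(D_i,\ell)}{\nu_i(D_i,\ell)}=\frac{Q(D,\ell)}{P(D,\ell)}\cdot\frac{\prod_iQ(D_i\mid\ell)}{Q(D\mid\ell)} .$$
Take logarithms and expectations under $Q$. The first factor contributes at most $\mathrm{KL}(Q\|P)$, and the second contributes the negative of a relative entropy. Thus $\sum_ia_i\le\mathrm{KL}(Q\|P)$. With (5), we obtain
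$$\sum_i(a_i+b_i+c_i)\le2\ln(1/\omega). \tag{6}$$

Now fix $i$ and write $a,b,c,\nu$ without subscripts.

**Cost and error.** We have $Q[\tau_i>m]\le\mathbb E_Q\tau_i/\lambda$. Hence each of the events "$Z$ is invalid" and "$Z\ne Y'_i$" has $Q$-probability at most $c$. Apply (3) to the indicator of the first event and to $\min(\tau_i,m)/m$. Since $m\le2\lambda$, this gives
$$\mathbb E_{\pi_i}\mathrm{err}_i\le2a+2c,\qquad\mathbb E_{\pi_i}t_i/\lambda\le4a+2c. \tag{7}$$

**Leakage.** At a sample node $u$, the increment is $\Delta=F_{D_i}(ux)-F_{D_i}(u)$. Under $x\sim D_i$, it has mean zero, absolute value at most $1$, and variance $v(u)\le1/4$.

Along the path, add up the increments $\Delta$ and, separately, the variances $v(u)$. Freeze both sums as soon as either reaches absolute value $1$ or more. Call the final sums $S$ and $G$. They are functions of $(D_i,\ell)$, with $|S|\le2$ and $0\le G\le2$.

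Whether a step is included is determined before its sample is drawn. By orthogonality of martingale increments,
$$z:=\mathbb E_\nu G=\mathbb E_\nu S^2=\mathbb E_\nu[ZS].$$
By Markov's inequality, freezing occurs with $\nu$-probability at most $2z$. After freezing, the remaining squared increments have conditional expected sum at most $1/4$, because $Z$ is a bit. Therefore
$$\mathbb E_{\pi_i}\kappa_i\le2z. \tag{8}$$

We bound $z$ by estimating $\mathbb E_Q[ZS]$ from both sides, using $e^x\le1+x+x^2$ for $|x|\le1$. First, $\mathbb E_\nu e^{-ZS/2}\le1-z/4$. So (2) gives
$$\mathbb E_Q[ZS]\ge z/2-2a. \tag{9}$$

For the upper bound, replace the first run's answer by the second run's:
$$\mathbb E_Q[ZS]\le\mathbb E_Q[Y_i'S]+2c .$$
At each included node $u$, condition on $(u,D,Y')$ and apply (2) to $Y_i'\Delta/8$, with reference law $D_i$. This gives
$$\mathbb E_Q[Y'_i\Delta\mid u,D,Y']\le8\,\mathrm{KL}\big(Q(\cdot\mid u,D,Y')\|D_i\big)+v(u)/8 .$$
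Summing over nodes, $\mathbb E_Q[Y_i'S]\le8b+\mathbb E_QG/8$. By (3) applied to $G/2$, we have $\mathbb E_QG\le2z+2a$. Hence
$$\mathbb E_Q[ZS]\le z/4+a/4+8b+2c. \tag{10}$$

Comparing (9) and (10) yields $z\le9a+32b+8c$. With (7) and (8),
$$\mathbb E_{\pi_i}[t_i/\lambda+\kappa_i+\mathrm{err}_i]\le24a+64b+20c .$$
Sum over $i$ and apply (6). ∎

### 5.2 Proofs of the Theorems for Tests

*Proof of Theorem 1.4.* For the first inequality, run a nearly optimal algorithm on each source and apply Jensen's inequality.

For the second, let $J_i$ be the infimum of $\sup_D(t/\lambda+\kappa+\mathrm{err})$ over procedures for $T_i$ that read at most $\lceil\lambda\rceil$ samples. Lemma 4.2 gives $R_\lambda(T_i)\le C_1J_i$. Fix $\xi>0$. By Lemma 3.1, there is a finitely supported prior $\pi_i$ under which every such procedure has average value at least $J_i-\xi$.

Under the product of these priors, Lemma 5.1 shows that every deterministic algorithm of finite depth satisfies
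$$\mathbb E\,e^{-\tau/\lambda-B}\le\exp\Big(-\frac1{128}\sum_i(J_i-\xi)\Big).$$
Averaging over the seed extends this to randomized algorithms of bounded depth. Truncating at increasing depths and using bounded convergence extends it to all algorithms. The infimum over inputs is at most the prior average. Let $\xi\to0$ and take $c_0=1/(128C_1)$. ∎

*Proof of Theorem 1.3.* Put $\lambda=\bar n(T,\eta)/\eta$, which is at least $1$ by (1). Then $R_\lambda(T)\ge\eta$, since a smaller risk would give an algorithm that $\eta$-solves $T$ with fewer than $\bar n(T,\eta)$ expected samples.

By Theorem 1.4, some input has $\mathbb E\,e^{-\tau/\lambda-B}\le e^{-3c_0\eta K/4}$. Take $c=c_0/4$. On the event in the theorem, $e^{-\tau/\lambda-B}\ge e^{-c_0\eta K/2}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.5.* The upper bound is the union bound. For the lower bound, assume some test is nontrivial, and suppose an algorithm $\rho$-solves the product with at most $N$ expected samples. Put $\lambda=N/\rho$, which is at least $1$ by the argument for (1). On every input,
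$$\mathbb E\,e^{-\tau/\lambda-B}\ge1-\mathbb E\tau/\lambda-\Pr[B>0]\ge1-3\rho .$$
Theorem 1.4 gives $\sum_iR_\lambda(T_i)=O(\rho)$.

Set $\eta_i=R_\lambda(T_i)+\rho/K$. Then $\sum_i\eta_i\le C_2\rho$ for a constant $C_2\ge1$, and $\bar n(T_i,\eta_i)\le\lambda\eta_i$. If $\rho_0$ is small enough, every $\eta_i\le1/10$. Let $\rho_i=\eta_i/C_2$. These sum to at most $\rho$, and Corollary 4.3 gives $\sum_i\bar n(T_i,\rho_i)=O(N)$. For identical tests the $\rho_i$ are equal, so each is at most $\rho/K$. ∎

## 6 Direct Sums for General Tasks

When there are many outputs, averaging over the simulated sources may leave no output with substantial probability. We therefore put their distributions into the shared seed and round the entire output vector.

*Proof of Theorem 1.6.* Put $\lambda=N/\rho$ and truncate the algorithm after $\lceil\lambda\rceil$ samples. Its disagreement is now at most $3\rho$ and its error at most $2\rho$.

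**The procedures.** Fix a seed $r$ and an input $D$. Procedure $i$ keeps the nodes that query source $i$ as sample nodes. It replaces each node that queries $j\ne i$ by a coin node with law $D_j$. Thus it is specified by $r$ and $D_{-i}=(D_j)_{j\ne i}$. Label each leaf by $e_Y$, where $Y$ is the full output vector.

All $K$ procedures have the same martingale, and each internal node is a sample node in exactly one of them. Hence
$$\sum_i\kappa_i=\mathbb E\|e_Y-F\|^2=1-\|F\|^2=\Pr[Y\ne Y'\mid r].$$
Let $f_i$ be the probability, given $r$, that $i$ is the only invalid coordinate of $Y$. These events are disjoint. So the functions $h_i(D)=\mathbb E_r[t_i/\lambda+\kappa_i+f_i]$ satisfy $\sum_ih_i(D)\le6\rho$ for every $D$.

**Choosing the other distributions.** For any finitely supported priors $\pi_1,\dots,\pi_K$, averaging over their product gives
$$\sum_i\ \inf_{D_{-i}}\ \mathbb E_{D_i\sim\pi_i}h_i(D_i,D_{-i})\le6\rho .$$
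For each $i$, apply Lemma 3.1 to the convex hull of the functions $h_i(\cdot,D_{-i})$. We obtain distributions $\mu_i$ over $D_{-i}$ and numbers $v_i>0$ such that
$$\sup_{D_i}\ \mathbb E_{D_{-i}\sim\mu_i}h_i(D)\le v_i,\qquad\sum_iv_i\le7\rho .$$

**The algorithm for $T_i$.** Let $M_0=2\lceil N/K\rceil$. Choose $L=O(\log(K/\rho))$ with $2^{L-1}M_0\ge L\lambda$.

A *trial* draws $r$, $D_{-i}\sim\mu_i$ and $\theta$ from the shared seed, and applies Lemma 4.4 to procedure $i$. If the result is a vector $y$ with $y_j\in\mathsf{Val}_j(D_j)$ for every $j\ne i$, the trial returns $y_i$. Otherwise the trial is *void*. The algorithm repeats independent trials until one is not void.

**Analysis.** An *ideal trial* uses $Y^*$ in place of the result of Lemma 4.4. Its outcome depends only on $D_i$ and the seed. A real trial differs from the corresponding ideal trial with probability at most $32v_i$.

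If $Y^*=\perp$, then $\|F\|^2\le\max_yF_y\le3/4$. By Markov's inequality, this has probability at most $12\rho$. Also $\Pr_\theta[Y^*=y]\le2F_y$ for every $y$. So an ideal trial is void with probability at most $12\rho+4\rho=16\rho$, and it returns an invalid answer with probability at most $2v_i$.

A real trial is void with probability at most $16\rho+32v_i\le240\rho\le1/2$. Both the real and the ideal sequence therefore use at most two trials in expectation. Their final answers differ with probability at most $64v_i$, and the ideal answer is invalid with probability at most $4v_i$.

Thus the algorithm $\rho_i$-solves $T_i$ with $\rho_i=128v_i$. It uses at most $2(M_0+64L^2\lambda v_i)$ expected samples. Summing over $i$ proves the theorem. If the tasks are identical, use the algorithm with the smallest $v_i$ for all of them. ∎

## 7 Applications

In this section $\mathcal D$ contains all distributions on the domain, and $\rho$ is below a small constant.

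### 7.1 Coin Testing

Consider testing whether a coin has bias $1/4$ or bias at least $1/4+\varepsilon$, where $0<\varepsilon\le1/8$. For $\eta\le1/16$, this test has $\bar n=\Theta(1/(\varepsilon^2\eta))$. The lower bound is from [HIK+24] and the upper bound is from [AAC+25].

**Corollary 7.1.** The expected sample complexity of $\rho$-solving $K$ such tests with gaps $\varepsilon_i$ is $\Theta\big((\sum_i1/\varepsilon_i)^2/\rho\big)$.

Suppose instead that all gaps equal $\varepsilon$ and an algorithm has a hard budget $N\ge CK/\varepsilon^2$, for a large constant $C$. Put $\beta=K^2/(\varepsilon^2N)$. Then on some input, $B=\Omega(\beta)$ with probability at least $1-e^{-\Omega(\beta)}$.

*Proof.* By Cauchy–Schwarz, the minimum of $\sum_i1/(\varepsilon_i^2\rho_i)$ subject to $\sum_i\rho_i\le\rho$ is $(\sum_i1/\varepsilon_i)^2/\rho$. Apply Theorem 1.5. For the second claim, apply Theorem 1.3 with $\eta$ a small constant multiple of $K/(\varepsilon^2N)$. ∎

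### 7.2 Uniformity Testing

Fix a sufficiently small constant $\varepsilon>0$. Let $\mathsf{Unif}_k$ be the problem of testing whether $D$ is uniform on $[k]$ or at total variation distance at least $\varepsilon$ from uniform. We use two published results.

- For small $\alpha$, the problem can be $\alpha$-solved with a fixed sample of size $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ [LY24].
- For $0<\gamma\le\varepsilon/2$, distinguishing distance at most $\gamma$ from distance at least $\varepsilon$ with success probability $0.9$ requires $\Omega(\gamma k/\log k)$ samples [CJKL22].

**Corollary 7.2.** For $k\ge2$, up to factors polylogarithmic in $kK/\rho$,
$$\bar n(\mathsf{Unif}_k^K,\rho)=\tilde\Theta\big(K^{3/2}\sqrt{k/\rho}+K^2/\rho\big).$$

*Proof.* By Theorem 1.5, it suffices to show that $\bar n(\mathsf{Unif}_k,\eta)=\tilde\Theta(\sqrt{k/\eta}+1/\eta)$ for small $\eta$.

*Upper bound.* Take the tester of [LY24] with parameter $\alpha$ and sample size $m$. Let $f(X)$ be its acceptance probability over the seed. Replicability gives $\mathbb E|f-\mathbb Ef|\le\alpha$. The median of five independent copies of $f$ is farther than $x$ from $\mathbb Ef$ with probability at most $10(\alpha/x)^3$. Its mean squared distance from $\mathbb Ef$ is therefore $O(\alpha^2)$.

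Consider the procedure that reads $5m$ samples and then accepts with probability equal to this median. It has $\kappa=O(\alpha^2)$ and $\mathrm{err}=O(\alpha)$. Apply Lemma 4.2 with $v$ a large multiple of $\alpha^2$ and $\lambda=5m/v$. Taking $\alpha$ to be a small multiple of $\sqrt\eta$ gives the upper bound.

*Lower bound.* We use chaining as in [AAC+25]. Suppose a tester $\eta$-solves the problem with at most $n$ expected samples, and truncate it at $m=\lceil n/\eta\rceil$. Let $F_r(D)$ be its acceptance probability with seed $r$. Then $\mathbb E_r[F_r(1-F_r)]\le3\eta/2$.

Any $x,y\in[0,1]$ with $|x-y|\le1/4$ satisfy $|x-y|\le\frac83\big(x(1-x)+y(1-y)\big)$. So if the $m$-sample laws of two distributions are within $1/4$ in total variation, their acceptance probabilities differ by at most $8\eta$.

Let $D$ be at distance $\gamma$ from uniform. Write the uniform distribution as $(1-\gamma)A+\gamma A_0$, and write $D=(1-\gamma)A+\gamma A_1$. Interpolate by
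$$D_\varphi=(1-\gamma)A+\gamma\cos^2\!\varphi\,A_0+\gamma\sin^2\!\varphi\,A_1,\qquad0\le\varphi\le\pi/2 .$$
The Hellinger affinity of $D_\varphi$ and $D_\psi$ is at least $1-\gamma(\varphi-\psi)^2/2$. Their $m$-sample laws are therefore within $\sqrt{m\gamma}\,|\varphi-\psi|$ in total variation.

Divide the path into $\lfloor1/(100\eta)\rfloor$ equal steps. If $\gamma\le c'/(\eta n)$ for a small constant $c'$, each step changes the acceptance probability by at most $8\eta$. Then $D$ is accepted with probability at least $0.92-2\eta$.

Distributions at distance $\varepsilon$ must be rejected, so $c'/(\eta n)<\varepsilon$ and $n=\Omega(1/\eta)$. Moreover, stopping after $\lceil100n\rceil$ samples gives a tolerant tester with success probability at least $0.9$ for $\gamma=c'/(2\eta n)$. By [CJKL22], $n=\Omega(k/(\eta n\log k))$. Hence $n=\Omega\big(\sqrt{k/(\eta\log k)}\big)$. ∎
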